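\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}

\title{Two-Stage Distributionally Robust Optimization: Scenario Generation within the Optimal Factor of the Smallest Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether column-and-constraint generation (C\&CG) can be guaranteed to use few scenarios on every instance of two-stage distributionally robust optimization (DRO) for which few scenarios suffice. Let $k^*$ be the least number of scenarios with which the master problem is sure to close the gap. For $n$ binary first-stage variables, we give a randomized variant that is always correct and keeps $O(k^*n/\log n)$ scenarios in expectation. The factor does not depend on the ambiguity set, the number of data points or the numerical data. Infeasible recourse and mixed integer ambiguity sets are allowed. Among black-box methods with polynomial-size subproblems, the factor $n/\log n$ is optimal. Moreover, any such method that is deterministic, or that examines one first-stage decision at a time, can need exponentially many scenarios when $k^*=1$. A second variant seeks one scenario per subproblem and allows continuous first-stage variables. For convex models with binary scenarios it stops with an exact solution after polynomially many iterations in expectation.
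\end{abstract}

\section{Introduction}

Two-stage DRO chooses a decision that performs well under every distribution in an \textit{ambiguity set}, with a recourse action taken once the uncertainty is resolved. A widely used exact method is C\&CG \cite{ZZ}. It keeps a pool of scenarios, solves the model restricted to that pool, and adds scenarios that are bad for the resulting decision. Each scenario brings a copy of the recourse problem into the master problem, so the method is useful only while the pool is small.

Lu and Zeng \cite{LZ} developed a primal version, C\&CG-DRO, that adds the support of a worst-case distribution in each iteration. It handles infeasible recourse and mixed integer ambiguity sets. They attribute part of its speed to finding the important scenarios early. Their iteration bounds, however, count all first-stage decisions, all scenarios, all extreme points of the sample space, or the balls in a packing of it. These numbers are exponential and do not distinguish easy instances from hard ones.

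Some instances do need exponentially many scenarios. The most one can hope for is therefore a method that finds a small pool \emph{whenever one exists}. We show that such a method exists, and we determine the order of the factor that it must lose. Two changes to C\&CG are needed. The master problem supplies random decisions among those not yet ruled out, and the subproblem seeks scenarios that are bad for all of them at once. Neither change can be omitted.

Section \ref{sec:lit} reviews related work. Section \ref{sec:bench} defines the benchmark $k^*$ and shows that C\&CG-DRO can exceed it exponentially on the facility location model of \cite{LZ}. Section \ref{sec:alg} presents the algorithm and our main result, Theorem \ref{thm:main}. Section \ref{sec:lower} proves the matching lower bounds. Section \ref{sec:var} develops two variants with simpler components, and Section \ref{sec:con} concludes.

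\textbf{Notation}: We write $[n]=\{1,\dots,n\}$ and use $\log$ for the logarithm in base 2. By convention $\sup\emptyset=-\infty$ and $0\cdot\infty=0$. MIP stands for mixed integer program and LP for linear program.

\section{Related Research in the Literature}\label{sec:lit}

We study the problem
\[
\textbf{2-Stg DRO}:\quad w^*=\min_{\x\in\X}F(\x),\qquad F(\x)=f_1(\x)+\sup_{P\in\PP}E_P[Q(\x,\xi)].
\]
Here $\PP$ is a nonempty set of distributions on a sample space $\Xi$, and $Q(\x,\xi)$ is the optimal recourse cost, equal to $+\infty$ if the recourse problem is infeasible. Thus $F(\x)<+\infty$ requires the recourse to be almost surely feasible under each $P\in\PP$. The standard example of an ambiguity set is
\begin{equation}\label{eq:amb}
\PP=\{P:\ E_P[\psi(\xi)]\le\gamma\},\qquad \psi:\Xi\to\mathbb R^m .
\end{equation}
A Wasserstein ball around an empirical distribution has this form if each scenario also records the data point from which its mass comes. A mixed integer ambiguity set is a finite union of such sets $\PP(\mathbf z)$, $\mathbf z\in\mathcal Z$. Robust optimization (RO) is the case where $\PP$ contains all distributions.

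Recent generation methods \cite{LZ,TZ,QY,XJ} come with convergence or finite termination guarantees, and worst-case complexity classes for RO are studied in \cite{PKGH}. Goerigk and Kurtz \cite{GK} pose the problem of choosing the $k$ scenarios that give the strongest master problem in RO. They prove it NP-hard and treat it with a learned heuristic. Further heuristics appear in \cite{Lin}. For continuous problems, cutting-plane methods give exact solutions within a number of oracle calls that depends on encoding lengths or condition numbers \cite{DVZ}. To our knowledge, two questions have remained open.

\noindent$(i)$ Can a generation method for two-stage DRO compete with the best pool on every instance?

\noindent$(ii)$ What is the smallest possible loss, and what kind of subproblem does it require?

Our tools come from other fields. Shrinking a set of candidates by sampling from it with an NP oracle is due to Bshouty et al.\ \cite{BCGKT}. Cai \cite{Cai} uses it with a single witness that refutes the whole sample, and Lemma \ref{lem:shrink} adapts that argument, using Occam's razor \cite{BEHW} and hashing \cite{VV}. These works are the closest antecedents of Theorem \ref{thm:main}. For RO with a known target value, choosing a pool is a succinctly described set cover problem, and hardness of the kind in Proposition \ref{prop:hard} goes back to Umans \cite{Um}. In our setting the target is unknown, an optimal decision must also be found, and scenarios act only in combination. Algorithm 2 combines Clarkson's reweighting method \cite{Cl} with the perturbed leader \cite{KV}. Its analysis borrows a shift argument from \cite{NRW} and the sampling argument of \cite{CC,MSL}.

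\section{Measuring Scenario Generation against the Smallest Pool}\label{sec:bench}

\subsection{Pools and Their Lower Bounds}

A \emph{pool} is a finite set $K$ of scenarios. Its main master problem is
\[
\textbf{MMP}(K):\quad L(K)=\min_{\x\in\X}F_K(\x),\qquad F_K(\x)=f_1(\x)+\sup_{P\in\PP,\ P(K)=1}E_P[Q(\x,\xi)].
\]
For a mixed integer ambiguity set we follow \cite{LZ}. The pool then also stores values of $\mathbf z$, each counted as one scenario, and the supremum is over the sets $\PP(\mathbf z)$ with $\mathbf z$ in the pool. In all cases,
\begin{equation}\label{eq:mono}
F_K\le F_{K'}\le F\qquad\text{whenever }K\subseteq K'.
\end{equation}
Let $w_k=\sup_{|K|\le k}L(K)$, the best lower bound obtainable from $k$ scenarios. Fix a tolerance $\varepsilon\ge0$.

\begin{definition}
A nonempty pool $K$ is \emph{decisive} if every $\x\in\X$ with $F_K(\x)\le w^*$ satisfies $F(\x)\le L(K)+\varepsilon$. The least size of a decisive pool is denoted by $k^*$.
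\end{definition}

\begin{remark}
$(i)$ For $\varepsilon=0$, a pool is decisive exactly when every optimal solution $\x$ of its master problem closes the gap, that is, $F(\x)=L(K)$. Necessity follows from $L(K)\le w^*$. Conversely, if the gap closes then $L(K)=w^*$, so every $\x$ with $F_K(\x)\le w^*$ is optimal for the master problem. Hence no exact C\&CG method can use fewer than $k^*$ scenarios unless a tie is broken in its favor. If the instance is infeasible, decisive means $L(K)=+\infty$. A positive tolerance can only decrease $k^*$.

$(ii)$ In RO, each decision is ruled out by a single scenario. This fails in DRO, even if whole distributions take the place of scenarios. Let $\X=\{0,1\}^n$, $f_1=0$ and $\Xi=[n]\times\{0,1\}$. Let $\PP$ require each first coordinate to have probability $1/n$, and let $Q(\x,(i,b))$ be $1$ if $x_i=b$ and $0$ otherwise. Then $w^*=1$, and $k^*=2n$ for $\varepsilon=0$. Yet each distribution has expected cost $1$ at no more than one of the $2^n$ decisions. \qed
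\end{remark}

\subsection{An Exponential Gap in Facility Location}

In the uncapacitated disruption model of \cite{LZ}, a given number of facilities is opened and some sites then fail. The objective is the fixed cost, plus half the nominal service cost, plus half the worst-case expected service cost.

\begin{prop}\label{prop:fl}
For every $s\ge2$, this model has an instance with $2s+1$ sites, a Wasserstein ambiguity set and $k^*=1$, on which C\&CG-DRO with $\varepsilon=0$, started from the empirical sample, takes more than $\binom{2s}{s}$ iterations.
\end{prop}
\begin{proof}
Place $2s$ sites at a point $A$ and one site at a point $B$, at distance $1$ from $A$. Every site has unit demand. The fixed cost is $3/4$ at $B$ and $0$ elsewhere. Exactly $s+1$ facilities are opened and at most $s$ sites fail. The ambiguity set is the $L_1$ Wasserstein ball of radius $1$ around the scenario without failures. It consists of the distributions with at most one expected failure.

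A decision that leaves $B$ closed has service cost $1$ in every scenario, so its value is $1$. Any other decision $\x_T$ opens $B$ and a set $T$ of $s$ sites at $A$. Its service cost is $2s$ if all of $T$ fails, $1$ if $B$ fails, and $0$ otherwise. The cost per failure is $2$ in the first case and at most $1$ in the others. So the unique worst-case distribution puts mass $1/s$ on the failure of $T$ and the rest on no failure. Thus $F(\x_T)=7/4$ and $w^*=1$.

The failure of $T$ costs nothing for $\x_{T'}$ with $T'\ne T$. Each $\x_{T'}$ therefore has master value $3/4$ until it is visited, and all $\binom{2s}{s}$ of them are visited before an optimal decision. In contrast, the single scenario in which only $B$ fails gives every $\x_T$ the value $5/4$ and every other decision the value $1$. It is decisive.
\end{proof}

\section{From Sampling Decisions to Solving 2-Stg DRO}\label{sec:alg}

The scenario needed in Proposition \ref{prop:fl} is not the worst case for any $\x_T$, but it is bad enough for all of them. This suggests three ideas. $(i)$ The best $k$ scenarios against a \emph{list} of decisions give each listed decision a value of at least $w_k$. $(ii)$ If the list is a random sample, the same scenarios work for most unlisted decisions too. $(iii)$ The master problem can then sample from the exceptions, whose number falls geometrically.

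\subsection{Primary Components}

\noindent(I): \textbf{The Sampling Master Problem.}
Given a pool $K$ and a target $\tau$, the \emph{survivors} are
\[
S=\{\x\in\X:\ F_K(\x)<\tau\}.
\]
For $\X\subseteq\{0,1\}^n$, draw a binary $(n+1)\times n$ matrix $G$ and a binary vector $\mathbf g$ uniformly and independently. Then solve
\[
\textbf{SMP}:\quad \operatorname{lexmin}\{(G\x+\mathbf g)\bmod 2:\ \x\in S\},
\]
with ties broken arbitrarily. This is $\textbf{MMP}(K)$ with its objective turned into a constraint and $n+1$ parity equations added.

\medskip
\noindent(II): \textbf{The Joint Subproblem.}
Given decisions $\x^1,\dots,\x^q$ and a budget $k$, solve
\[
\textbf{JSP}:\quad \lambda=\max_{1\le|K'|\le k}\ \min_{j\in[q]}F_{K'}(\x^j).
\]
The decisions share the scenarios, but each has its own probabilities. For $q=1$ and $k=m+1$ this is the finite mathematical program of \cite{LZ} for the worst-case expected value.

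To see its form, take \eqref{eq:amb} and an LP recourse $Q(\x,\xi)=\max_{\pi\in\Pi}\pi^\top(\mathbf b-A\x-H\xi)$ with a polytope $\Pi$. Then \textbf{JSP} maximizes $\lambda$ over $\xi_1,\dots,\xi_k\in\Xi$, $p_{jl}\ge0$ and $\pi_{jl}\in p_{jl}\Pi$, subject to
\[
\lambda\le f_1(\x^j)+\sum_{l}\pi_{jl}^\top(\mathbf b-A\x^j-H\xi_l),\qquad \sum_l p_{jl}=1,\qquad \sum_l p_{jl}\psi(\xi_l)\le\gamma\qquad\forall j\in[q].
\]
For binary scenarios and affine $\psi$, every product has a binary factor, so this is a single-level linear MIP.

\begin{assumption}\label{as:1}
$(i)$ $\emptyset\ne\X\subseteq\{0,1\}^n$ and $F>-\infty$ on $\X$; $(ii)$ a decisive pool exists, and the maximum in \textbf{JSP} is attained.
\end{assumption}
Part $(ii)$ is automatic if $\Xi$ is finite. No convexity, continuity or completeness of the recourse is assumed.

The length of the list is governed by the family
\[
\mathcal B_k=\big\{\{\x\in\X:F_K(\x)<\lambda\}:\ 1\le|K|\le k,\ \lambda\in[-\infty,+\infty]\big\}.
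\]
Let $V_k$ be an integer upper bound on $\log|\mathcal B_k|$, nondecreasing in $k$. If a pool element is described by $D$ bits, there are at most $2^{kD}$ such pools, and each defines at most $2^n+1$ sets. So we may take
\begin{equation}\label{eq:V}
V_k=kD+n+1 .
\end{equation}
Polynomial bounds are also available for continuous sample spaces when the recourse problem and $\psi$ are described by polynomials of bounded degree. The condition $F_K(\x)<\lambda$ is then a formula over the reals of polynomial length with a bounded number of quantifier blocks. Such formulas define families of polynomial VC dimension \cite{GJ}, and by Sauer's lemma $\log|\mathcal B_k|$ is at most $n+1$ times that dimension. Our bound on the number of scenarios does not involve $V_k$.

\subsection{Complete Procedure}

Fix an integer $\theta\ge2$. A \emph{round} is one pass through Steps 4 and 5. A \emph{stage} runs from Step 2 to Step 6.

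\medskip
\noindent\textbf{Algorithm 1:} Sampled C\&CG-DRO
\begin{description}
\item[Step 1] Set $K=\emptyset$, $k=1$ and $UB=+\infty$.
\item[Step 2] Set $\tau=+\infty$ and $q=6\theta(V_k+1)$.
\item[Step 3] If there are no survivors, go to Step 6.
\item[Step 4] Solve \textbf{SMP} for $q$ independent draws of $(G,\mathbf g)$ to obtain $\x^1,\dots,\x^q$. Evaluate each $F(\x^j)$, and update $UB$ and the incumbent.
\item[Step 5] Solve \textbf{JSP} to obtain $K'$ and $\lambda$. Set $K=K\cup K'$ and $\tau=\min\{\tau,\lambda\}$. Go to Step 3.
\item[Step 6] Set $LB=L(K)$. If $LB=+\infty$, report infeasibility and stop. If $UB\le LB+\varepsilon$, return the incumbent and stop. Otherwise double $k$ and go to Step 2.
\end{description}

\subsection{Strength, Convergence and Scenario Complexity}

\begin{lem}\label{lem:shrink}
Conditionally on the past, a round reduces the number of survivors from $|S|$ to at most $|S|/\theta$ with probability at least $1/2$.
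\end{lem}
\begin{proof}
Choose $i\le n+1$ such that $u=|S|2^{-i}$ lies in $(1/4,1/2]$. The vectors $(G\x+\mathbf g)\bmod2$ are uniform and pairwise independent. So for each $\x\in S$, with probability at least
\[
2^{-i}(1-|S|2^{-i})=\frac{u(1-u)}{|S|}\ge\frac1{6|S|},
\]
$\x$ is the only survivor whose vector starts with $i$ zeros. These events are disjoint, and on the event for $\x$, \textbf{SMP} returns $\x$.

Call $B\in\mathcal B_k$ \emph{large} if $|B\cap S|>|S|/\theta$. A fixed large set is missed by all $q$ samples with probability at most $e^{-q/(6\theta)}$. Hence some large set is missed with probability at most $2^{V_k}e^{-V_k-1}<1/2$.

The set $B=\{\x:F_{K'}(\x)<\lambda\}$ belongs to $\mathcal B_k$ and contains no sample, by the definition of $\lambda$. So with probability at least $1/2$ it is not large. By \eqref{eq:mono}, all new survivors lie in $B\cap S$.
\end{proof}

\begin{theorem}\label{thm:main}
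Let Assumption \ref{as:1} hold and let $R=1+\lfloor n/\log\theta\rfloor$. Algorithm 1 always stops, and it either returns an $\varepsilon$-optimal decision or correctly reports infeasibility. Moreover:

\noindent$(i)$ For every $k\ge1$, at the first time when the algorithm has stopped or has $LB\ge w_k$, the expected size of its pool is at most $8kR$.

\noindent$(ii)$ The expected size of its final pool is at most $8k^*R$. The expected number of rounds is at most $2R(2+\log k^*)$. Each round involves fewer than $2k^*$ new scenarios and at most $6\theta(V_{2k^*}+1)$ decisions.

\noindent In particular, for $\theta=n\ge2$ the algorithm keeps $O(k^*n/\log n)$ scenarios in expectation.
\end{theorem}
\begin{proof}
Each round removes its sampled decisions from the survivors, so every stage is finite. Since $2^n\theta^{-R}<1$, a stage ends after at most $R$ rounds that achieve the reduction in Lemma \ref{lem:shrink}. Conditionally on the past, it therefore has at most $2R$ rounds in expectation. We always have $LB\le w^*\le UB$, so any answer given in Step 6 is correct.

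\smallskip
\noindent\textit{Claim 1:} A stage with budget $k$ ends with $LB\ge\tau\ge w_k$.

\noindent\textit{Proof of Claim 1:} No survivors remain, so $L(K)\ge\tau$. Every pool $K''$ satisfies $\min_jF_{K''}(\x^j)\ge L(K'')$. Hence each value $\lambda$ computed in the stage is at least $w_k$, and so is $\tau$.

\smallskip
\noindent\textit{Claim 2:} The algorithm stops at the end of any stage with $k\ge k^*$.

\noindent\textit{Proof of Claim 2:} We may assume $LB<+\infty$. Then $\tau<+\infty$, so $\tau$ equals the value $\lambda$ of some round of this stage. A smallest decisive pool $K^*$ was feasible for that round's \textbf{JSP}. Therefore one of the decisions $\x^j$ sampled in that round satisfies
\[
L(K^*)\le F_{K^*}(\x^j)\le\lambda=\tau\le LB\le w^* .
\]
Because $K^*$ is decisive, $UB\le F(\x^j)\le L(K^*)+\varepsilon\le LB+\varepsilon$.

\smallskip
The first power of two that is at least $k$ is less than $2k$. The stages up to and including it number at most $2+\log k$, and their budgets sum to less than $4k$. Each round adds at most its budget to the pool. Part $(i)$ now follows from Claim 1, and part $(ii)$ from Claim 2.
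\end{proof}

Part $(i)$ compares the algorithm with every rule for choosing scenarios, at every point of the run. Whatever lower bound another rule reaches with $k$ scenarios, Algorithm 1 matches it, or finishes, with $O(kn/\log n)$ in expectation. The next result shows that the difficulty has not been hidden in the subproblem.

\begin{cor}\label{cor:np}
Let $\X$, $\Xi$ and $\mathcal Z$ be sets of binary vectors defined by linear inequalities. Let $f_1$, $\psi$ and the moment bounds $\gamma(\mathbf z)$ be affine, and let the recourse problem be an LP whose right-hand side is affine in $(\x,\xi)$, with $Q>-\infty$. If the data are rational, \textbf{2-Stg DRO} can be solved exactly in expected time polynomial in the input size and $k^*$, given an oracle for MIP feasibility.
\end{cor}
\begin{proof}
The value $F_K(\x)$ is computable in polynomial time. First solve the recourse LPs. Then, for each stored $\mathbf z$, solve one LP to decide whether an infeasible scenario can receive positive probability, and another to maximize the expected cost.

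The vertices of each $\PP(\mathbf z)$ have at most $m+1$ atoms, so $F(\x)=\max_{|K|\le m+2}F_K(\x)$. Every step of Algorithm 1 thus optimizes a polynomial-time function over binary strings, which takes polynomially many calls to an NP-complete oracle. Apply Theorem \ref{thm:main} with $\varepsilon=0$, $\theta=2$ and \eqref{eq:V}. The length of each stage is dominated by a sum of $R$ independent geometric variables of mean $2$, so the expected total time is polynomial.
\end{proof}

\begin{remark}
$(i)$ The problems in Corollary \ref{cor:np} are $\Sigma_2^p$-hard, because an LP recourse can evaluate any Boolean circuit (see Proposition \ref{prop:hard}). The corollary shows that only instances with large $k^*$ can require superpolynomially many MIP calls.

$(ii)$ By Claim 2, a stage that ends without stopping proves that $k^*>k$. A long run therefore tells the user that no small pool is decisive.

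$(iii)$ The proof of Theorem \ref{thm:main} uses no property of $F_K$ other than \eqref{eq:mono}. It applies equally when the pool holds Benders cuts, or rules that map a decision to a scenario. \qed
\end{remark}

\section{Limits of Scenario Generation}\label{sec:lower}

The lower bounds already hold for RO. In this section $\X=\{0,1\}^n$, $f_1=0$, $Q\in\{0,1\}$, $F\equiv1$ and $\varepsilon<1$. We call $Q(\cdot,\xi)$ the \emph{row} of $\xi$, and say that $\xi$ \emph{covers} $\x$ if $Q(\x,\xi)=1$. A pool closes the gap, and is decisive, exactly when it covers $\X$.

\subsection{Lower Bounds for Arbitrary Subproblems}

A \emph{search of width $q$} consists of a list of at most $q$ decisions, a length $j\ge1$, and a score for $j$-tuples of scenarios. The score may depend in any way on the tuple itself and on the recourse costs of its scenarios at the listed decisions. The search returns the best tuple, with ties broken by a fixed order, and reveals the entire rows of its scenarios.

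A \emph{$(q,M)$-method} makes adaptive searches of width $q$ whose lengths sum to at most $M$. It may use randomness and unlimited computation, and it forms its pool from the returned scenarios. In particular, it can solve any master problem for free and discard scenarios at will. Basic C\&CG and C\&CG-DRO have width $1$. Both algorithms of this paper use searches of larger width.

\begin{theorem}\label{thm:lower}
Let $k$ and $q$ be bounded by a polynomial in $n$. For every $(q,M)$-method, each of the following holds with probability $1-o(1)$ on some instance with $|\Xi|=k2^n$ and $k^*\le k$.

\noindent$(i)$ If $M\le2^{n/2}$, every pool of returned scenarios that closes the gap has more than $k\lfloor n/(2\log(2q))\rfloor$ elements.

\noindent$(ii)$ The returned scenarios do not close the gap in any of these cases:
\begin{itemize}
\item[(a)] $q=k=1$ and $M\le2^{n/3}$;
\item[(b)] $q=o(kn/\log n)$ and $M$ is bounded by a polynomial in $n$;
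\item[(c)] the method is deterministic, $k=1$ and $qM<2^n$.
\end{itemize}
\end{theorem}

Part $(i)$ shows that the factor $n/\log n$ in Theorem \ref{thm:main} is optimal. Cases (a) and (c) show that joint subproblems and randomness are both necessary. With $\theta=2$, Algorithm 1 has width $O(kn)$ on these instances, so by case (b) its width is optimal up to a logarithm.

\begin{proof}
Let $\Xi=[k]\times\{0,1\}^n$, and call the first coordinate the \emph{type}. Except in case (c), we use a random instance. Take a partition $\X_1,\dots,\X_k$ of $\X$. Give every scenario an independent \emph{ordinary} row, from a law specified below. Then, for each $i$, choose a uniformly random scenario of type $i$ and overwrite its row by the indicator of $\X_i$. These $k$ \emph{planted} scenarios cover $\X$, so $k^*\le k$. By averaging, it suffices to prove the statements for the random instance.

Call a list \emph{$\rho$-plausible for $i$} if an ordinary row of type $i$ agrees on it with the indicator of $\X_i$ with probability at least $\rho$.

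\smallskip
\noindent\textit{Claim:} Let $E_i$ be the event that the planted scenario of type $i$ is returned, and that the first search returning it has a list that is $\rho$-plausible for $i$. Then $\Pr(E_i)\le M2^{-n}/\rho$.

\noindent\textit{Proof of Claim:} Condition on the partition, the method's random choices and the positions of the other planted scenarios. Let $\Pr_0$ refer to the instance in which type $i$ has no planted scenario. Fix $\xi$ of type $i$ and all rows except that of $\xi$. Consider the auxiliary run in which tuples containing $\xi$ are forbidden. Whatever the row of $\xi$ is, the true run coincides with the auxiliary one until $\xi$ is first returned.

Suppose that, with the planted row, this happens at search $s$ with a plausible list. An ordinary row that agrees with the planted one on this list produces the same scores at search $s$. With such a row, $\xi$ is returned at search $s$ or earlier. Averaging over the other rows gives
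\[
{\Pr}_0(\xi\text{ is returned})\ge\rho\,\Pr(E_i\mid\xi\text{ is planted}).
\]
Sum over the $2^n$ choices of $\xi$. The left side sums to at most $M$, which proves the claim.

\smallskip
\noindent$(i)$ Fix a partition with $|\X_i|\ge2^n/(2k)$ for all $i$. An ordinary row of type $i$ vanishes outside $\X_i$ and covers each point of $\X_i$ independently with probability $1-1/(2q)$. Every list is $\frac12$-plausible. By the claim, a planted scenario is returned with probability at most $2kM2^{-n}=o(1)$.

Let $t=\lfloor n/(2\log(2q))\rfloor$. A fixed collection of at most $t$ ordinary rows of type $i$ misses a given point of $\X_i$ with probability at least $(2q)^{-t}\ge2^{-n/2}$. The probability that some such collection covers its part is at most
\[
k\,2^{nt}\exp\big(-2^{n/2}/(2k)\big)=o(1).
\]
Outside these two events, a covering pool of returned scenarios has more than $t$ scenarios of every type.

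\smallskip
\noindent$(ii)$ In cases (a) and (b), an ordinary row covers each point of $\X$ independently with a probability $p\le1/(4M)$. The probability that some $M$ ordinary rows cover $\X$ is then at most $(k2^n)^M4^{-2^n}=o(1)$. It remains to show that a planted scenario is unlikely to be returned.

(a) Take $p=2^{-n/2}$, which is at most $1/(4M)$ for large $n$. Every list is $p$-plausible, and the claim gives the bound $M2^{-n/2}=o(1)$.

(b) We may assume $M\ge q$. Take $p=1/(4M)$, and assign each decision to a uniformly random part, independently. Let $a=\lceil6q/k+\log(nkM)\rceil=o(n/\log n)$. The run in which all planted scenarios are forbidden is independent of the partition. A binomial variable with mean at most $a/6$ reaches $a$ with probability at most $2^{-a}$. So, except with probability $kM2^{-a}\le1/n$, every list of that run meets every part in at most $a$ points. Such lists are $\rho$-plausible for every $i$, with $\rho=p^a(1-p)^q=2^{-o(n)}$. The true run uses the same lists up to and including the first search that returns a planted scenario. By the claim, such a search occurs with probability at most $1/n+kM2^{-n}/\rho=o(1)$.

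(c) We fix rows as the method runs. For each search, maximize the score over all tuples and all possible values of the rows not yet fixed, and return the first tuple that attains the maximum. Fix its new rows to the maximizing values on the list, and to zero elsewhere. This answer stays valid however the remaining rows are completed. At the end, the fixed rows cover at most $qM<2^n$ decisions. Some row is still unfixed, and we set all unfixed rows to $1$, so that $k^*=1$.
\end{proof}

\subsection{A Lower Bound for Explicit Linear Models}

Access to the algebraic description of the model cannot improve the exponent of $n$.

\begin{prop}\label{prop:hard}
For every $\delta>0$, it is $\Sigma_2^p$-hard to distinguish $k^*=1$ from $k^*\ge n^{1-\delta}$ for the models of Corollary \ref{cor:np}. Unless $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$, no algorithm with the time bound of that corollary can always close the gap with a pool of expected size at most $k^*n^{1-\delta}$.
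\end{prop}
\begin{proof}
Consider a sentence $\exists\mathbf a\,\forall\mathbf b\ \varphi(\mathbf a,\mathbf b)$ with $\mathbf a,\mathbf b\in\{0,1\}^s$. Let $t=s^{\lceil1/\delta\rceil}$ and $n=st$, so that $t\ge n^{1-\delta}$. By padding, assume $2^s\ge t$. Decisions are $\x=(\mathbf b_1,\dots,\mathbf b_t)$, and scenarios are $\xi=(\mathbf a,\x')$ with $\x'\in\{0,1\}^n$. Let $Q(\x,\xi)=1$ if $\x=\x'$ or if $\varphi(\mathbf a,\mathbf b_i)$ holds for all $i$. Otherwise let $Q(\x,\xi)=0$.

This function has a circuit of polynomial size. For binary inputs $u,u'$, the constraints $0\le y\le u$, $y\le u'$ and $y\ge u+u'-1$ force $y$ to be their conjunction, and $y=1-u$ gives negation. So $Q$ is the value of an LP with $(\x,\xi)$ in its right-hand side.

If the sentence is true, one scenario covers $\X$. If it is false, take any $t-1$ scenarios $(\mathbf a_i,\x'_i)$. For $i<t$, choose $\mathbf b_i$ with $\varphi(\mathbf a_i,\mathbf b_i)$ false. Choose $\mathbf b_t$ different from the last block of every $\x'_i$. The resulting decision is not covered, so $k^*\ge t$.

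For the last statement, use this construction with $\delta/2$. Run the algorithm for four times its time bound for $k^*=1$, and accept if it closes the gap with fewer than $n^{1-\delta/2}$ scenarios. A false sentence is never accepted. By Markov's inequality, a true one is accepted with probability at least $3/4-n^{-\delta/2}$.
\end{proof}

\section{Further Investigations on Simplifying the Components}\label{sec:var}

Parity equations can be difficult for MIP solvers, and the experiments in \cite{LZ} show that seeking several scenarios in one program is costly. Either feature can be removed at a polynomial price.

\subsection{A Variant with a Random Linear Objective}

\begin{prop}
Replace \textbf{SMP} by $\min\{\om^\top\x:\x\in S\}$, with $\om$ uniform on $[4n]^n$, and take $q=V_k+1$. Then Theorem \ref{thm:main}$(i)$ and $(ii)$ hold with $R=16n^2+1$.
\end{prop}
\begin{proof}
Let $\mu(B)$ be the probability that the minimizer is unique and lies in $B$. The isolation lemma \cite{MVV} states that independent uniform weights from $[W]$ give a unique minimizer over any nonempty subset of $\{0,1\}^n$ with probability at least $1-n/W$. So $\mu(S)\ge3/4$.

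With probability at least $1-2^{V_k}2^{-q}=1/2$, the samples meet every $B\in\mathcal B_k$ with $\mu(B)>1/2$. In that case the new survivors $S'$ satisfy $\mu(S')\le1/2$, and hence $\mu(S\setminus S')\ge1/4$. The weights are integers, so either $S'=\emptyset$ or
\[
E_{\om}\min_{\x\in S'}\om^\top\x\ \ge\ E_{\om}\min_{\x\in S}\om^\top\x+\tfrac14 .
\]
This expectation lies in $[0,4n^2]$ and never decreases within a stage. So a stage has at most $16n^2+1$ such rounds. The rest of the proof of Theorem \ref{thm:main} is unchanged.
\end{proof}

\subsection{A Variant with One Scenario per Subproblem}

For the convex ambiguity set \eqref{eq:amb}, the randomness can be moved into the subproblem. The idea is to prefer scenarios that cut off many earlier master solutions, multipliers included. The master problem keeps its usual objective, and continuous first-stage variables are allowed.

\begin{assumption}\label{as:2}
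$(i)$ $\Xi\subseteq\{0,1\}^D$, $\PP$ has the form \eqref{eq:amb} with arbitrary real $\psi$ and $\gamma$, and a pool $K_0$ supporting some $P\in\PP$ is known. $(ii)$ $\X\subseteq\{0,1\}^n\times\mathbb R^c$ is nonempty and compact, and it is convex when the binary part is fixed. $(iii)$ There are real-valued functions $\bar Q$ and $\tilde Q\ge0$ such that $Q=\bar Q$ where $\tilde Q=0$, and $Q=+\infty$ elsewhere. These functions and $f_1$ are continuous and convex in the continuous part of $\x$.
\end{assumption}

Part $(iii)$ holds for any recourse with $Q>-\infty$ when $c=0$. For an LP recourse with $\x$ in its right-hand side, take $\tilde Q$ to be the least total constraint violation and $\bar Q$ the value with an exact penalty on violations.

Write $\vv=(\x,\alpha^o,\beta^o,\alpha^f,\beta^f)$ and $\phi(\vv)=f_1(\x)+\alpha^o+\gamma^\top\beta^o$. The vector $\vv$ has $\nu=c+2m+2$ continuous coordinates. We say that $\xi$ \emph{cuts} $\vv$ unless
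\[
\bar Q(\x,\xi)\le\alpha^o+\psi(\xi)^\top\beta^o\quad\text{and}\quad\tilde Q(\x,\xi)\le\alpha^f+\psi(\xi)^\top\beta^f .
\]
For $K\supseteq K_0$, LP duality gives the single-level master problem, as in \cite{LZ}:
\begin{equation}\label{eq:dual}
L(K)=\min\big\{\phi(\vv):\ \x\in\X,\ \beta^o,\beta^f\ge0,\ \alpha^f+\gamma^\top\beta^f\le0,\ \text{no }\xi\in K\text{ cuts }\vv\big\}.
\end{equation}
If $\vv$ is feasible here and no scenario of a pool $K'$ cuts it, taking expectations gives
\begin{equation}\label{eq:weak}
F_{K'}(\x)\le\phi(\vv).
\end{equation}
Fix a binary part for which \eqref{eq:dual} is feasible. Since $F_K$ is lower semicontinuous and $\X$ is compact, the optimal set for that binary part is nonempty, closed and convex. We call its unique point of least Euclidean norm \emph{canonical}. Let $r_k$ be the least integer $r>\nu$ with
\begin{equation}\label{eq:r}
1+n+\nu\ln(er/\nu)\le\frac{r-\nu}{48k}.
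\end{equation}
Then $r_k=O(k(n+\nu\log(2k)))$.

\medskip
\noindent\textbf{Algorithm 2:} C\&CG-DRO with Perturbed Counting
\begin{description}
\item[Step 1] Set $k=1$ and $t=1$.
\item[Step 2] Let $N_t(\xi)$ be the number of $s<t$ such that $\xi$ cuts $\vv^s$. Draw $r_k$ independent vectors $\om\in\mathbb R^D$, with independent coordinates of density $e^{-|u|/D}/(2D)$. For each of them, find a maximizer of $N_t(\xi)+\om^\top\xi$ over $\Xi$.
\item[Step 3] Solve \eqref{eq:dual} for the pool formed by $K_0$ and these $r_k$ scenarios. If it is infeasible, report infeasibility and stop. Otherwise let $\vv^t$ be the canonical solution for an optimal binary part.
\item[Step 4] If $F(\x^t)\le\phi(\vv^t)+\varepsilon$, return $\x^t$ and stop.
\item[Step 5] If $t<6kD^2$, increase $t$ by one. Otherwise double $k$ and set $t=1$. Go to Step 2.
\end{description}

\begin{theorem}\label{thm:single}
Let Assumption \ref{as:2} hold and let $\bar k=\min\{k^*,2^n(\nu+1)\}$. Algorithm 2 stops with a correct answer after $O(\bar kD^2)$ iterations in expectation. Its largest pool has expected size $|K_0|+O(\bar k(n+\nu\log(2\bar k)))$.

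In particular, if $n=0$ and $\varepsilon=0$, it solves \textbf{2-Stg DRO} exactly in $O((c+m+1)D^2)$ iterations in expectation, whatever the numerical data.
\end{theorem}
\begin{proof}
The answer is correct because \eqref{eq:dual} is a relaxation. We bound the length of the run through three claims.

\smallskip
\noindent\textit{Claim 1:} Fix a binary part and a pool $K$. If \eqref{eq:dual} is feasible for $K_0\cup K$, its canonical solution is also canonical for $K_0\cup K'$, for some $K'\subseteq K$ with $|K'|\le\nu$. If it is infeasible, it remains so for some $K'\subseteq K$ with $|K'|\le\nu+1$.

\noindent\textit{Proof of Claim 1:} The points not cut by a given scenario form a convex subset of $\mathbb R^\nu$, so the second statement follows from Helly's theorem. For the first, order points lexicographically by $(\phi(\vv),\|\vv\|)$, and let $\vv^*$ be the canonical solution. The points that are feasible for $K_0$ and strictly precede $\vv^*$ form a convex set $U$. The intersection of $U$ with the sets defined by the scenarios of $K$ is empty. By Helly's theorem, at most $\nu+1$ of these sets already have empty intersection. One of them is $U$, because all the others contain $\vv^*$.

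\smallskip
\noindent\textit{Claim 2:} There is a fixed set of at most $\bar k$ scenarios such that every $\vv^t$ failing the test in Step 4 is cut by one of them.

\noindent\textit{Proof of Claim 2:} Suppose that no scenario of a decisive pool $K^*$ cuts $\vv^t$. By \eqref{eq:weak}, $L(K^*)\le F_{K^*}(\x^t)\le\phi(\vv^t)\le w^*$. Hence $F(\x^t)\le L(K^*)+\varepsilon\le\phi(\vv^t)+\varepsilon$, and the test is passed.

For the other bound, apply Claim 1 with $K=\Xi$ to every binary part, and take the union of the sets $K'$. Suppose that none of these scenarios cuts $\vv^t$. Then the full problem is feasible for the binary part of $\vv^t$, and $\vv^t$ does not strictly precede its canonical solution. But $\vv^t$ is canonical for a relaxation of that problem, so the two coincide. Thus no scenario cuts $\vv^t$, and the test is passed by \eqref{eq:weak}.

\smallskip
Now fix a value $k\ge\bar k$, and write $r=r_k$ and $T=6kD^2$. Given the past, the maximizers in Step 2 are almost surely unique, and they are independent with a common law $\mu_t$. Let $C_t$ be the set of scenarios that cut $\vv^t$, taken to be empty if $\vv^t$ is not produced.

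\smallskip
\noindent\textit{Claim 3:} $E[\mu_t(C_t)]\le1/(48k)$.

\noindent\textit{Proof of Claim 3:} Condition on the past. By Claim 1, $\vv^t$ is the canonical solution for some binary part and some $\nu$ of the $r$ samples. There are at most $J=2^n\binom r\nu$ such choices. For each fixed choice, the other $r-\nu$ samples are independent of the resulting solution. None of them cuts it if it equals $\vv^t$. Therefore
\[
\Pr\big(\mu_t(C_t)>\eta\big)\le\min\{1,Je^{-\eta(r-\nu)}\}.
\]
Integrating over $\eta\ge0$ gives $(1+\ln J)/(r-\nu)$, which is at most $1/(48k)$ by \eqref{eq:r}.

\smallskip
Suppose that all $T$ iterations fail to stop. Define $\mu_{T+1}$ from $N_{T+1}$ in the same way, and let
\[
\Phi_t=E_{\om}\max_{\xi\in\Xi}\{N_t(\xi)+\om^\top\xi\}.
\]
The positive part of each coordinate of $\om$ has mean $D/2$, so $\Phi_1\le D^2/2$. By Claim 2, some scenario cuts at least $T/k$ of the solutions. Since $E\om=0$, this gives $\Phi_{T+1}\ge T/k$. Evaluating both objectives at the maximizer for $N_{t+1}$ shows that $\Phi_{t+1}-\Phi_t\le\mu_{t+1}(C_t)$.

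If $\xi$ is a maximizer for $(N_{t+1},\om)$, it is also one for $(N_t,\om+2\xi-\mathbf 1)$. Indeed, replacing $N_{t+1}$ by $N_t$ lowers its lead over any $\xi'\ne\xi$ by at most $1$, and the shift raises that lead by $\|\xi-\xi'\|_1\ge1$. The shift has $L_1$ norm $D$, so it changes the density of $\om$ by a factor of at most $e$. Hence $\mu_{t+1}(\xi)\le e\,\mu_t(\xi)$ for all $\xi$, and
\[
\sum_{t=1}^T\mu_t(C_t)\ \ge\ \frac1e\Big(\frac Tk-\frac{D^2}2\Big)=\frac{11T}{12ek}>\frac T{3k}.
\]
By Claim 3 and Markov's inequality, this has probability at most $1/16$.

So each value $k\ge\bar k$ is the last one with conditional probability at least $15/16$. Summing the bounds $6kD^2$ and $r_k$ over the doublings gives convergent geometric series, and the theorem follows.
\end{proof}

\begin{remark}
For $n=0$, the corresponding bound in \cite{LZ} is $|\Xi|$, which can be $2^D$. Theorem \ref{thm:single} needs no Lipschitz constant, Slater point or encoding length. Its subproblem is larger than ordinary pricing, since it involves the recourse costs of all stored master solutions. \qed
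\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that scenario generation for two-stage DRO can compete with the best pool on every instance. With $n$ binary first-stage variables and subproblems of polynomial width, the optimal black-box factor is $\Theta(n/\log n)$. Deterministic methods, and methods that examine one decision at a time, can lose an exponential factor. For convex models with binary scenarios, a simpler variant terminates exactly after polynomially many iterations in expectation.

These results count scenarios and solver calls. They do not bound the time spent inside a solver, and we have not tested the algorithms numerically. The lower bound of order $n/\log n$ is proved for black-box methods. For explicit linear models we prove only the slightly weaker factor $n^{1-\delta}$, under a complexity assumption. It remains to be seen whether short lists of decisions already give a substantial gain in applications.

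\begin{thebibliography}{99}
\bibitem{ZZ} B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. \emph{Operations Research Letters}, 41(5):457--461, 2013.
\bibitem{LZ} Z. Lu and B. Zeng. Two-stage distributionally robust optimization: Intuitive understanding and algorithm development from the primal perspective. arXiv preprint, December 2024.
\bibitem{TZ} Y. Tian and B. Zeng. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123, 2026.
\bibitem{QY} J. Qi and C. Yang. Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821, 2026.
\bibitem{XJ} Q. Xu and R. Jiang. Soft separation for adaptive robust optimization. arXiv:2609.36275, 2026.
\bibitem{PKGH} M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.
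\bibitem{GK} M. Goerigk and J. Kurtz. Data-driven prediction of relevant scenarios for robust combinatorial optimization. \emph{Computers \& Operations Research}, 174, 2025.
\bibitem{Lin} T. Lin, J. Zhou, J. Bi, Y. Wu, W. Song, Z. Cao, and J. Zhang. Learning scenario reduction for two-stage robust optimization with discrete uncertainty. arXiv:2605.14494, 2026.
\bibitem{DVZ} D. Dadush, L. A. V\'egh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In \emph{SODA}, 2022. Full version arXiv:2606.11820.
\bibitem{BCGKT} N. H. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. \emph{Journal of Computer and System Sciences}, 52(3):421--433, 1996.
\bibitem{Cai} J.-Y. Cai. $S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. \emph{Journal of Computer and System Sciences}, 73(1):25--35, 2007.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.
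\bibitem{VV} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.
\bibitem{Um} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.
\bibitem{Cl} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499, 1995.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.
\bibitem{NRW} S. Neel, A. Roth, and Z. S. Wu. How to use heuristics for differential privacy. In \emph{FOCS}, 2019.
\bibitem{CC} G. Calafiore and M. C. Campi. The scenario approach to robust control design. \emph{IEEE Transactions on Automatic Control}, 51(5):742--753, 2006.
\bibitem{MSL} P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. \emph{IEEE Transactions on Automatic Control}, 60(1):46--58, 2015.
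\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.
\end{thebibliography}

\end{document}
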